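# Variable selection via thresholding with the optimal error exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to select variables in regression is to discard those whose estimated coefficients are small. Ho and Nguyen (2025) proved that this is consistent in fixed dimension, under fourth moments, when the threshold is chosen from a fixed grid by penalized least squares. We determine how fast the probability of a wrong selection can tend to zero. For errors with bounded conditional variance and an arbitrary design distribution, we find the exact minimax error exponent and show that thresholding attains it. The bounds are non-asymptotic, require no moments of the covariates, and allow vanishing signals and more covariates than observations. The algorithm accepts any initial estimator and considers all thresholds. Except with exponentially small probability, it finds a correct threshold whenever one exists. In contrast, the least squares criterion can fail with polynomial probability even when the initial estimator is exact.

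## 1 Introduction

Many regression estimators return small but non-zero coefficients for covariates that have no effect on the response. Thresholding turns any such estimator into a variable selection method. We ask how reliable the resulting selection can be when little is known about the distribution of the data.

Let $(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$
Y=X^\top\beta_0+\epsilon ,
$$
and let $\mathbf X$ be the design matrix. Write $\mathcal S(\beta)=\{j\in[p]:\beta_j=0\}$, and let $\|\beta\|_0$ count the non-zero coordinates of $\beta$. The target is the irrelevant set $\mathcal S_0=\mathcal S(\beta_0)$.

Ranking covariates by an initial estimator and cutting the ranking by an information criterion goes back at least to Zheng and Loh (1995). Pokarowski and Mielniczuk (2015) give a high-dimensional version. Ho and Nguyen (2025, Thm. 3) treat a general initial estimator $\hat\beta_n$ and prove that their selection $\hat{\mathcal S}_n$ satisfies $\mathbb P(\hat{\mathcal S}_n=\mathcal S_0)\to1$. They assume that $p$ is fixed, that $X$ and $\epsilon$ have fourth moments, and that $\sqrt n(\hat\beta_n-\beta_0)$ converges weakly. Their thresholds form a finite deterministic grid whose smallest element lies below every non-zero signal. No rate of convergence is given.

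We replace this limit by a sharp quantitative statement. Suppose that, given $X$, the error is centered with variance at most $\sigma^2$, and that the non-zero signals exceed $\delta$ in magnitude. When the number of signals is unrestricted, define
$$
I=\inf_{\|v\|_\infty>\delta}\ -\log\mathbb E\left[\left\{1+\frac{(X^\top v)^2}{4\sigma^2}\right\}^{-1/2}\right].
$$
Whenever $p=o(n\min\{I,1\})$, we show that thresholding achieves
$$
\mathbb P(\hat{\mathcal S}_n\ne\mathcal S_0)\le e^{-(1-o(1))nI},
$$
and that no selection method has a larger worst-case exponent. The law of $X$ is arbitrary, unknown, and may change with $n$. With at most $s$ signals, the corresponding result holds with $s\log(2ep/s)$ in place of $p$. For an arbitrary initial estimator, the bound acquires only one more term: the probability that no threshold at all recovers $\mathcal S_0$. We also show that the algorithm is consistent under assumptions weaker than those of Ho and Nguyen, without knowledge of $\sigma$ or $\delta$.

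The main tool is a robust version of the least squares risk whose exponential moment is bounded, for every design, by a quantity free of $n$. Its form borrows from the logarithmic influence function of Catoni (2012) and the dual form of empirical likelihood (Owen, 2001). Comparing parameters in pairs follows the robust testing approach of Le Cam and Birgé (see Baraud et al., 2017). The moment bound uses a dimension count for homogeneous polynomials, a device familiar in quantum information (Christandl et al., 2009). To handle the design, we use recursive residuals (Brown et al., 1975) and the exchangeability of leverages (Forster and Warmuth, 2002).

The closest exact results that we know concern a scalar mean, that is, $p=1$ and $X\equiv1$. Nishiyama (2020) found the smallest Hellinger distance between laws with given means and variances, and Degenne and Mathieu (2024) applied it to mean estimation. Van Parys and Zwart (2026) showed that M-estimators attain the two-point exponent for symmetric moment classes. Our lower bound uses Nishiyama's extremal pair conditionally on $X$. Our contribution is the matching upper bound with an unknown design law and a growing number of unbounded nuisance coefficients.

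In regression, Ndaoud and Tsybakov (2020) give nearly matching selection bounds for standard Gaussian designs and Gaussian errors, together with a robust variant of their method. They also cover weak signals near the boundary of exact recovery, which we do not. Optimal estimation bounds for heavy-tailed errors hold up to constants under fourth moments of the design (El Hanchi et al., 2024; Tajdini et al., 2026). The design-free bounds of Mourtada et al. (2022) concern prediction and contain a factor $\log(n/p)$. Error exponents for choosing among a fixed list of models or moment restrictions are studied by Chambaz (2006) and Otsu (2005).

Section 2 describes the algorithm and Section 3 gives the main results. Section 4 contains examples and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 The thresholding algorithm

Let $\hat\beta_n$ be any estimator, possibly computed from the same data. Let $t_1>\dots>t_K=0$ be the distinct values among $0,|\hat\beta_{n,1}|,\dots,|\hat\beta_{n,p}|$, and put
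$$
\mathcal S_{k,n}=\{j\in[p]:|\hat\beta_{n,j}|\le t_k\}.
$$
These sets decrease strictly in $k$, and every threshold $t\ge0$ produces one of them. Thresholding can therefore succeed only on the event
$$
\mathcal E_n=\{\mathcal S_{k,n}=\mathcal S_0\text{ for some }k\in[K]\}.
$$

Given a risk function $R_n$ and a level $\lambda\ge0$, define
$$
\hat\psi_{n,k}=\inf\{R_n(\beta):\mathcal S(\beta)\supset\mathcal S_{k,n}\},\qquad
\hat K_n=\min\{k\in[K]:\hat\psi_{n,k}<\lambda\},
$$
with $\hat K_n=K$ if no such $k$ exists. The output is $\hat{\mathcal S}_n=\mathcal S_{\hat K_n,n}$. Thus we choose the largest candidate threshold whose model still fits the data.

### 2.1 Risk functions

Fix $s\in[p]$, an upper bound on $\|\beta_0\|_0$, and let $m=\min\{2s,p\}$. The choice $s=p$ is always allowed. For a scale $\tau>0$, define
$$
\ell(a,r)=\log\left\{\frac12+\frac{(1+ar)^2}{2(1+a^2)}\right\},\qquad
R_n(\beta)=\sup_{\|u\|_0\le m}\ \sum_{i=1}^n\ell\left(X_i^\top u,\frac{Y_i-X_i^\top\beta}{\tau}\right).
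$$
We have $\ell(0,r)=0$, $\ell(a,r)\le\log(1+r^2/2)$ and $|\partial\ell/\partial r|\le1$. Hence $R_n$ is non-negative, finite and continuous. The suprema and infima below may be taken over countable dense subsets, so they are measurable.

To interpret $R_n$, note that $\ell(a,r)=ar-a^2/2+O(|a|^3)$ for fixed $r$. With $m=p$ and this quadratic in place of $\ell$, the risk would be the excess residual sum of squares of $\beta$, divided by $2\tau^2$.

### 2.2 Tuning parameters

**Assumption 1.** For some $\delta>0$, the signal $\beta_0$ belongs to
$$
\mathcal B=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \ |\beta_j|>\delta\text{ whenever }\beta_j\ne0\}.
$$

**Assumption 2.** For some $\sigma>0$, almost surely, $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[\epsilon^2\mid X]\le\sigma^2$.

A selection method must detect the differences in
$$
\mathcal V=\{\beta-\beta':\beta,\beta'\in\mathcal B,\ \mathcal S(\beta)\ne\mathcal S(\beta')\}.
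$$
This set satisfies
$$
\{v:\|v\|_0\le s,\ \|v\|_\infty>\delta\}\subset\mathcal V\subset\{v:\|v\|_0\le m,\ \|v\|_\infty>\delta\}.\tag{1}
$$
The second inclusion is immediate. For the first, choose $j$ with $|v_j|>\delta$. Let $\beta'$ equal $\delta+\|v\|_\infty+1$ on the other non-zero coordinates of $v$ and zero elsewhere, and take $\beta=\beta'+v$. In particular, $\mathcal V=\{v:\|v\|_\infty>\delta\}$ when $s=p$.

Define
$$
D_{n,\tau}(v)=\frac12\sum_{i=1}^n\log\left\{1+\frac{(X_i^\top v)^2}{4\tau^2}\right\},\qquad D_n=\inf_{v\in\mathcal V}D_{n,\sigma}(v).
$$
When $\sigma$ and $\delta$ are available, we use
$$
\tau^2=\sigma^2\left(1+\frac m{D_n}\right),\qquad\lambda=\frac{D_n^2}{D_n+m},\tag{2}
$$
with $\tau=2\sigma$ if $D_n=0$. These depend on the data only through $\mathbf X$. Since $\log(1+\theta x)\ge\theta\log(1+x)$ for $\theta\in[0,1]$ and $x\ge0$, the choice (2) gives
$$
D_{n,\tau}(v)\ge\frac{\sigma^2}{\tau^2}D_n=\lambda\qquad\text{for all }v\in\mathcal V.\tag{3}
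$$

The risk also supplies an initial estimator $\tilde\beta_n$ of its own. Consider the open set $\mathcal C_n=\{\beta\in\mathbb R^p:R_n(\beta)<\lambda\}$. If $s=p$, let $\tilde\beta_n$ be the center of the smallest closed coordinate box containing $\mathcal C_n$, which we show below to be bounded. If $s<p$, let $\tilde\beta_n$ be the first point of $\mathcal C_n\cap\mathcal B$ in a fixed enumeration of $\mathbb Q^p$. If the set in question is empty, put $\tilde\beta_n=0$.

## 3 Theoretical results

We begin with the behavior of the risk at the true signal. The following bound resembles the moment generating function of a chi-squared variable, although the errors need only two moments. It is proved in Appendix A.

**Theorem 1.** *Under Assumption 2, if $\tau>\sigma$ is a function of $\mathbf X$, then*
$$
\mathbb E\left[e^{R_n(\beta_0)}\,\middle|\,\mathbf X\right]\le\binom pm\left(1-\frac{\sigma^2}{\tau^2}\right)^{-m}.
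$$

Next, two distant parameters cannot both have small risk, whatever the data.

**Lemma 1.** *If $\|\beta'-\beta\|_0\le m$, then $R_n(\beta)+R_n(\beta')\ge2D_{n,\tau}(\beta'-\beta)$.*

*Proof.* Use $u=(\beta'-\beta)/(2\tau)$ in $R_n(\beta)$ and $-u$ in $R_n(\beta')$. Fix $i$ and write $a=X_i^\top u$ and $r=(Y_i-X_i^\top\beta)/\tau$. The scaled residual at $\beta'$ is then $r-2a$. The numbers
$$
y=\frac{1+ar}{\sqrt{1+a^2}},\qquad y'=\frac{1-a(r-2a)}{\sqrt{1+a^2}}
$$
have sum $2\sqrt{1+a^2}$. By the Cauchy–Schwarz inequality,
$$
e^{\ell(a,r)+\ell(-a,r-2a)}=\frac{(1+y^2)(1+y'^2)}4\ge\frac{(y+y')^2}4=1+a^2 .
$$
Take logarithms and sum over $i$. ∎

These two facts control the choice of threshold for every design matrix. Put
$$
\Delta_n=\inf\{D_{n,\tau}(\beta-\beta_0):\mathcal S(\beta)\supsetneq\mathcal S_0\},\qquad\inf\emptyset=\infty .
$$

**Theorem 2.** *Let $\|\beta_0\|_0\le s$. For any $\tau$, $\lambda$ and $\hat\beta_n$,*
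$$
\mathcal E_n\cap\big\{R_n(\beta_0)<\min\{\lambda,2\Delta_n-\lambda\}\big\}\subset\{\hat{\mathcal S}_n=\mathcal S_0\}.\tag{4}
$$
*Under Assumptions 1 and 2, with the tuning (2),*
$$
\mathbb P(\mathcal E_n,\ \hat{\mathcal S}_n\ne\mathcal S_0\mid\mathbf X)\le\mathbb P(R_n(\beta_0)\ge\lambda\mid\mathbf X)\le\binom pm\left(1+\frac{D_n}m\right)^me^{m-D_n}.\tag{5}
$$
*The second inequality does not require Assumption 1.*

*Proof.* On the event on the left of (4), let $k_0$ satisfy $\mathcal S_{k_0,n}=\mathcal S_0$. Then $\hat\psi_{n,k_0}\le R_n(\beta_0)<\lambda$. If $k<k_0$, every $\beta$ in the infimum defining $\hat\psi_{n,k}$ has $\mathcal S(\beta)\supsetneq\mathcal S_0$. In particular $\|\beta-\beta_0\|_0\le s\le m$, so Lemma 1 gives
$$
R_n(\beta)\ge2\Delta_n-R_n(\beta_0)>\lambda .
$$
Thus $\hat K_n=k_0$, which proves (4).

Under Assumption 1, $\mathcal S(\beta)\supsetneq\mathcal S_0$ implies $\beta-\beta_0\in\mathcal V$, by (1). Hence $\Delta_n\ge\lambda$ by (3), and (4) gives the first inequality in (5). The second is trivial if $D_n=0$. Otherwise it follows from Theorem 1 and Markov's inequality, because $1-\sigma^2/\tau^2=m/(D_n+m)$ and $\lambda\ge D_n-m$. ∎

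It remains to average over the design. Define
$$
I(v)=-\log\mathbb E\left[\left\{1+\frac{(X^\top v)^2}{4\sigma^2}\right\}^{-1/2}\right],\qquad I=\inf_{v\in\mathcal V}I(v),
$$
and
$$
d=s\log\frac{2ep}s,\qquad\gamma=\frac d{n\min\{I,1\}},
$$
with $\gamma=\infty$ if $I=0$. For each $v$ we have $\mathbb E\,e^{-D_{n,\sigma}(v)}=e^{-nI(v)}$. The next lemma, proved in Appendix B, shows that taking the infimum over $v$ inside the expectation costs little.

**Lemma 2.** *For every law of $X$ with $\gamma<1$, we have $\mathbb E\,e^{-D_n}\le\exp\{-(1-14\gamma^{1/4})nI\}$.*

For a given law of $X$, let
$$
M_n=\inf_{\tilde{\mathcal S}}\ \sup\ \mathbb P(\tilde{\mathcal S}\ne\mathcal S_0)
$$
be the minimax selection error. The supremum is over signals and conditional error laws satisfying Assumptions 1 and 2. The infimum is over all selection methods, including those that know the law of $X$. We can now state the main result.

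**Theorem 3.** *Let the law of $X$ be arbitrary, let Assumptions 1 and 2 hold, and use the tuning (2).*

*(i) If $\gamma<1$, then for every initial estimator,*
$$
\mathbb P(\mathcal E_n^{\mathrm c})\le\mathbb P(\hat{\mathcal S}_n\ne\mathcal S_0)\le\mathbb P(\mathcal E_n^{\mathrm c})+\exp\{-(1-19\gamma^{1/4})nI\}.
$$

*(ii) If $\gamma<1$ and the initial estimator is $\tilde\beta_n$, then*
$$
\mathbb P(\hat{\mathcal S}_n\ne\mathcal S_0)\le\exp\{-(1-19\gamma^{1/4})nI\}.
$$

*(iii) In all cases, $M_n\ge\frac12\exp\{-nI-\sqrt{nI(I+2)}\}$.*

*Consequently, along any sequence of problems with $\gamma\to0$,*
$$
\frac{-\log M_n}{nI}\longrightarrow1,
$$
*and the thresholding algorithm applied to $\tilde\beta_n$ attains this exponent.*

*Proof.* (i) Put $\eta=\gamma^{1/4}$, so that $d\le\eta^4nI$. Note that $m\le2d$. Every set of size $m$ is a union of two sets of size $s$, so $\binom pm\le\binom ps^2\le e^{2d}$. Also,
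$$
(1+D_n/m)^m\le\eta^{-m}(1+\eta D_n/m)^m\le\eta^{-m}e^{\eta D_n},
$$
and $\log(e/\eta)\le1/\eta$. The right side of (5) is therefore at most
$$
\exp\{2d+m/\eta-(1-\eta)D_n\}\le\exp\{4\eta nI-(1-\eta)D_n\}.
$$
By Jensen's inequality and Lemma 2,
$$
\mathbb P(R_n(\beta_0)\ge\lambda)\le e^{4\eta nI}\big(\mathbb E\,e^{-D_n}\big)^{1-\eta}\le e^{-(1-19\eta)nI}.\tag{6}
$$
Together with (5), this gives the upper bound. The lower bound holds by the definition of $\mathcal E_n$.

(ii) The proof of Theorem 2 shows that $\hat{\mathcal S}_n=\mathcal S_0$ on $\mathcal E_n\cap\{\beta_0\in\mathcal C_n\}$. By (6), it suffices to show that $\beta_0\in\mathcal C_n$ implies $\mathcal E_n$. By Lemma 1 and (3), no two points of $\mathcal C_n$ differ by an element of $\mathcal V$.

If $s=p$, this says that $\mathcal C_n$ has diameter at most $\delta$ in the maximum norm. Hence $\beta_0\in\mathcal C_n$ gives $\|\tilde\beta_n-\beta_0\|_\infty\le\delta/2$, and the threshold $\delta/2$ yields $\mathcal S_0$.

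If $s<p$ and $\beta_0\in\mathcal C_n$, then $\mathcal C_n\cap\mathcal B$ contains a rational point, because $\mathcal C_n$ is open and the rational points of $\mathcal B$ are dense in $\mathcal B$. Since $\tilde\beta_n-\beta_0\notin\mathcal V$, we have $\mathcal S(\tilde\beta_n)=\mathcal S_0$. Thus the threshold $0$ yields $\mathcal S_0$.

(iii) Take $\beta_+,\beta_-\in\mathcal B$ with different irrelevant sets. Put $v=\beta_+-\beta_-$ and $w=\operatorname{arsinh}\{X^\top v/(2\sigma)\}$. Define laws $P_\pm$ with the given marginal for $X$ by
$$
Y=\tfrac12X^\top(\beta_++\beta_-)+\sigma\xi\cosh w,\qquad P_\pm(\xi=z\mid X)=\frac{e^{\pm zw}}{2\cosh w},\quad z\in\{-1,1\}.
$$
Under $P_\pm$, the response has conditional mean $X^\top\beta_\pm$ and conditional variance $\sigma^2$. Both laws are therefore admissible.

Note that $\mathbb E[1/\cosh w]=e^{-I(v)}$. Let $Q$ be the law under which $X$ has density $e^{I(v)}/\cosh w$ with respect to its original law, and $\xi$ is an independent symmetric sign. With $T=\sum_i\xi_iw_i$, we have $dP_\pm^n/dQ^n=e^{-nI(v)\pm T}$. For any selection method, the sum of the two error probabilities is at least
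$$
\int\min\{dP_+^n,dP_-^n\}=e^{-nI(v)}\,\mathbb E_Qe^{-|T|}\ge\exp\left\{-nI(v)-\sqrt{n\,\mathbb E_Qw^2}\right\},
$$
by Jensen's inequality.

We have $\sqrt{1+w^2}\le1+\log\cosh w$. Indeed, both sides are even and agree at zero, and their derivatives satisfy $w/\sqrt{1+w^2}\le\tanh w$ for $w\ge0$. Writing $y=1/\cosh w$, we obtain
$$
yw^2\le g(y):=y(\log^2y-2\log y).
$$
The function $g$ is concave on $(0,1]$, since $g''(y)=2y^{-1}\log y$. Hence
$$
\mathbb E_Qw^2\le e^{I(v)}g\big(e^{-I(v)}\big)=I(v)\{I(v)+2\}.
$$
Letting $I(v)\downarrow I$ proves (iii).

Finally, $\gamma\to0$ implies $n\min\{I,1\}\to\infty$. Thus $\log2+\sqrt{nI(I+2)}=o(nI)$, and the last assertion follows from (ii) and (iii). ∎

We record three consequences.

First, for fixed $p$ and arbitrary sequences of design laws, $\delta$ and $\sigma$, uniformly consistent selection is possible if and only if $nI\to\infty$.

Second, when $s=p$, the proof bounds $\mathbb P(\|\tilde\beta_n-\beta_0\|_\infty>\delta/2)$ by the right side of (6) for every $\beta_0\in\mathbb R^p$. Any estimator can be thresholded at $\delta/2$, so $I$ is also the minimax exponent for this estimation problem.

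Third, the errors in (iii) satisfy $\mathbb E[\epsilon^4\mid X]=\sigma^4+\sigma^2(X^\top v)^2$. Requiring $X$ and $\epsilon$ to have finite fourth moments therefore does not improve the exponent.

Our last theorem dispenses with knowledge of $\sigma$ and $\delta$. It is proved in Appendix C.

**Theorem 4.** *Fix $p$, $\beta_0\in\mathbb R^p$ and the law of $(X,\epsilon)$, and suppose that $\mathbb P(X^\top v\ne0)>0$ for all $v\ne0$. Use $s=p$, any initial estimator, and deterministic $\tau_n\to\infty$ and $\lambda_n\to\infty$ with $\lambda_n\tau_n^2=o(n)$.*

*(i) If $\mathbb E[(1+\|X\|^2)(1+\epsilon^2)]<\infty$ and $\mathbb E[X\epsilon]=0$, then $\mathbb P(\hat{\mathcal S}_n\ne\mathcal S_0)=\mathbb P(\mathcal E_n^{\mathrm c})+o(1)$.*

*(ii) If Assumption 2 holds for some $\sigma$, then $\mathbb P(\hat{\mathcal S}_n\ne\mathcal S_0)\le\mathbb P(\mathcal E_n^{\mathrm c})+(1+o(1))e^{-\lambda_n}$.*

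Every consistent initial estimator has $\mathbb P(\mathcal E_n)\to1$, and fourth moments imply the moment condition in (i). The orthogonality and non-degeneracy conditions are implicit in Ho and Nguyen (2025), whose proof uses that $\beta_0$ is the unique minimizer of the expected squared error. Thus (i) gives the conclusion of their main theorem under weaker hypotheses, without a grid or a known bound on the smallest signal.

Their oracle property carries over as well. On $\{\hat{\mathcal S}_n=\mathcal S_0\}$, the hard thresholded estimator vanishes on $\mathcal S_0$ and equals $\hat\beta_n$ elsewhere. Its relevant coordinates therefore inherit any limit law of $\hat\beta_n$.

## 4 Examples

### 4.1 Gaussian designs

Let $s=p$ and $X\sim\mathrm N(0,\Sigma)$ with $\Sigma$ invertible, and put $\nu=\min_j1/(\Sigma^{-1})_{jj}$. Then $\inf_{v\in\mathcal V}v^\top\Sigma v=\nu\delta^2$, so
$$
I=-\log\mathbb E\left[\left(1+\frac{\nu\delta^2Z^2}{4\sigma^2}\right)^{-1/2}\right],\qquad Z\sim\mathrm N(0,1).
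$$
If $\Sigma$ is the identity, this formula holds with $\nu=1$ for every $s$. For fixed $\delta/\sigma$, Theorem 3 is then sharp whenever $s\log(2ep/s)=o(n)$.

By Jensen's inequality, this $I$ is strictly smaller than the exponent $\frac12\log\{1+\delta^2/(4\sigma^2)\}$ that appears in the bounds of Ndaoud and Tsybakov (2020) for Gaussian errors. Both are asymptotic to $\delta^2/(8\sigma^2)$ as $\delta/\sigma\to0$.

The condition $\gamma\to0$ cannot be relaxed to bounded $\gamma$. Take identity covariance, $\delta=\sigma=1$ and $s=p=n+1$, so that $\gamma$ is bounded. Let the errors be standard normal, let $\beta_{0,1}\in\{0,2\}$, and draw the other coefficients independently from $\mathrm N(0,A^2)$. As $A\to\infty$, the signal lies in $\mathcal B$ with probability tending to one. The last $n$ columns of $\mathbf X$ almost surely form an invertible matrix, so the total variation distance between the two mixture laws tends to zero. Hence $M_n\ge1/2$.

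### 4.2 The least squares criterion

Let $p=1$, $X\equiv1$ and $\beta_0=1$, and let $\epsilon$ have the Student density $f(x)\propto(1+x^2/5)^{-3}$, which has a fourth moment. Apply the procedure of Ho and Nguyen (2025) with the exact initial estimator $\hat\beta_n\equiv1$ and thresholds $2$ and $1/2$. Take deterministic penalties satisfying their condition $\sqrt n(P_{n,2}-P_{n,1})\to\infty$.

The two minimal empirical risks differ by $\bar Y^2$. For large $n$, the relevant variable is therefore discarded whenever $|\sum_iY_i|\le1$. Conditioning on the first $n-1$ errors shows that this has probability at least
$$
2f(2n+1)\,\mathbb P\Big(\Big|\sum_{i<n}\epsilon_i\Big|\le n\Big)\ge cn^{-6}
$$
for some $c>0$. With the same initial estimator, $\delta=1/2$ and $\sigma^2=5/3$, Theorem 3(i) gives an exponentially small error.

### 4.3 Unknown noise level

Theorem 4(ii) allows any diverging $\lambda_n=o(n)$, provided that $\tau_n$ grows slowly enough. Without a variance bound, a positive exponent is impossible in general. The argument is the usual change of measure; see Devroye et al. (2016) for related obstructions in mean estimation.

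Let $P$ be the law of $Y$ in Section 4.2. For $h\in(0,1)$, let $Q_h$ have density $(1-h)f(y-1)+hf(y-1+1/h)$. This law has mean zero and a finite fourth moment. Since $f(x+1/h)/f(x)\le(2+2h^{-2})^3$, convexity gives
$$
\mathrm{KL}(Q_h\|P)\le3h\log(2+2h^{-2}).
$$
Consider any method that is consistent under every $Q_h$, and let $A_n$ be the event that it declares the variable irrelevant. Then $Q_h^n(A_n)\to1$. By the data processing inequality,
$$
Q_h^n(A_n)\log\{1/P^n(A_n)\}\le n\,\mathrm{KL}(Q_h\|P)+\log2 .
$$
Letting $n\to\infty$ and then $h\to0$ shows that the error probability $P^n(A_n)$ is $e^{-o(n)}$.

## 5 Conclusion

Under a conditional variance bound, the minimax probability of a wrong selection has exponent $I$ for every design distribution, provided that $\gamma\to0$. Thresholding attains this exponent. For an arbitrary initial estimator, the data-driven threshold performs as well as the best threshold, up to an exponentially small term.

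Three questions remain. First, our criterion requires a non-convex min–max computation, and we do not claim an efficient algorithm. Second, the least favorable errors depend on $X$ through their skewness, so the exponent may be larger for errors independent of the covariates. Third, for regular designs one may hope for exact results when $nI$ is smaller than $d$, a range that our design-free bounds do not cover.

# Appendix

## A Proof of Theorem 1

**Proposition 1.** *Let $x_1,\dots,x_n\in\mathbb R^m$ be fixed. Let $r_1,\dots,r_n$ be independent and centered, with $\mathbb Er_i^2\le\theta<1$. Then*
$$
\mathbb E\sup_{u\in\mathbb R^m}\prod_{i=1}^n\frac{(1+r_ix_i^\top u)^2}{1+(x_i^\top u)^2}\le(1-\theta)^{-m}.
$$

*Proof.* For $0\le k\le n$, define vectors indexed by the subsets $J\subset[n]$ of size $k$:
$$
\zeta_k=\Big(\prod_{i\in J}r_i\Big)_{|J|=k},\qquad\phi_k(u)=\Big(\prod_{i\in J}x_i^\top u\Big)_{|J|=k}.
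$$
Expanding the products gives
$$
\prod_i(1+r_ix_i^\top u)=\sum_k\langle\zeta_k,\phi_k(u)\rangle,\qquad\prod_i\{1+(x_i^\top u)^2\}=\sum_k\|\phi_k(u)\|^2 .
$$
The map $\phi_k$ is a vector-valued homogeneous polynomial of degree $k$ in $m$ variables. Its values lie in the span of its coefficient vectors, a deterministic subspace of dimension at most $\binom{m+k-1}k$. Let $\Pi_k$ be the orthogonal projection onto this subspace. Then $\langle\zeta_k,\phi_k(u)\rangle=\langle\Pi_k\zeta_k,\phi_k(u)\rangle$. By the Cauchy–Schwarz inequality, the supremum in the statement is at most $\sum_k\|\Pi_k\zeta_k\|^2$.

By independence and centering, $\mathbb E[\zeta_k\zeta_k^\top]$ is diagonal, with entries at most $\theta^k$. Therefore
$$
\sum_k\mathbb E\|\Pi_k\zeta_k\|^2\le\sum_k\theta^k\operatorname{tr}\Pi_k\le\sum_{k\ge0}\binom{m+k-1}k\theta^k=(1-\theta)^{-m}.\qquad∎
$$

Given $\mathbf X$, the variables $r_i=\epsilon_i/\tau$ satisfy these hypotheses with $\theta=\sigma^2/\tau^2$. Moreover,
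$$
\exp\sum_i\ell(X_i^\top u,r_i)=2^{-n}\sum_{J\subset[n]}\ \prod_{i\in J}\frac{(1+r_iX_i^\top u)^2}{1+(X_i^\top u)^2}.
$$
Restrict $u$ to a fixed set of $m$ coordinates and apply Proposition 1 to each $J$. The supremum of the left side then has conditional expectation at most $(1-\theta)^{-m}$. Summing over the $\binom pm$ sets of coordinates proves the theorem. ∎

## B Proof of Lemma 2

**Proposition 2.** *Let $Z_1,\dots,Z_n$ be independent copies of $Z\in\mathbb R^m$, and let $\mathcal C\subset\mathbb R^m$ be non-empty and convex. Suppose that $I\ge0$ and that $\mathbb E\,e^{-(Z^\top v)^2}\le e^{-I}$ for all $v\in\mathcal C$. Then, for $\eta\in(0,1)$ and $B=I+\log(1/\eta)$,*
$$
\mathbb E\exp\Big\{-\inf_{v\in\mathcal C}\sum_{i=1}^n(Z_i^\top v)^2\Big\}\le2\exp\left\{-(1-3\eta)nI+\frac{2mB}{\eta^2}\right\}.
$$

*Proof.* By continuity, we may take $\mathcal C$ closed. Fix $\kappa>0$, and for $0\le i\le n$ put
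$$
G_i=\kappa\,\mathrm{Id}+\sum_{l\le i}Z_lZ_l^\top,\qquad L_i=\min_{v\in\mathcal C}v^\top G_iv .
$$
The minimizer $v_i$ is unique and is a continuous function of $G_i$. For $i\ge1$, let $h_i=Z_i^\top G_i^{-1}Z_i$ and $q_i=Z_i^\top G_{i-1}^{-1}Z_i$. The Sherman–Morrison formula gives $1-h_i=1/(1+q_i)$.

We first bound the increments of $L_i$. Put $w=v_i-v_{i-1}$. Optimality of $v_{i-1}$ on a convex set gives $v_{i-1}^\top G_{i-1}w\ge0$, and hence
$$
L_i-L_{i-1}\ge w^\top G_{i-1}w+(Z_i^\top v_i)^2 .
$$
Also, $|Z_i^\top v_{i-1}|\le|Z_i^\top v_i|+(q_i\,w^\top G_{i-1}w)^{1/2}$. The Cauchy–Schwarz inequality now yields
$$
L_i-L_{i-1}\ge(1-h_i)(Z_i^\top v_{i-1})^2 .
$$
Let $\mathcal T=\{i\in[n]:i>\eta n\}$ and $U_i=\min\{(Z_i^\top v_{i-1})^2,B\}$. Let $N$ count the $i\in\mathcal T$ with $h_i>\eta$. Summing the increments gives
$$
L_n\ge(1-\eta)\sum_{i\in\mathcal T}U_i-BN.\tag{7}
$$

Next we bound the sum in (7). For $x\ge0$, we have $e^{-\min\{x,B\}}\le e^{-B}+(1-e^{-B})e^{-x}$. Since $v_{i-1}\in\mathcal C$ and $e^{-B}=\eta e^{-I}$,
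$$
\mathbb E[e^{-U_i}\mid Z_1,\dots,Z_{i-1}]\le e^{-I}\{1+\eta(1-e^{-I})\}\le e^{-(1-\eta)I}.
$$
Successive conditioning, Jensen's inequality and $|\mathcal T|\ge(1-\eta)n$ give
$$
\mathbb E\exp\Big\{-(1-\eta)\sum_{i\in\mathcal T}U_i\Big\}\le e^{-(1-\eta)^3nI}\le e^{-(1-3\eta)nI}.\tag{8}
$$

Finally we control $N$. Permuting $Z_1,\dots,Z_i$ changes neither $G_i$ nor $G_n$, so
$$
\mathbb E[h_i\mid G_n]=\frac1i\,\mathbb E\Big[\sum_{l\le i}Z_l^\top G_i^{-1}Z_l\,\Big|\,G_n\Big]\le\frac mi .
$$
Two applications of Markov's inequality give $\mathbb E[N\mid G_n]\le m/\eta^2$ and then $\mathbb P(N\le2m/\eta^2\mid G_n)\ge1/2$. Because $L_n$ is a function of $G_n$,
$$
\mathbb E\,e^{-L_n}\le2\,\mathbb E\big[e^{-L_n}\mathbf 1(N\le2m/\eta^2)\big]\le2e^{2mB/\eta^2}e^{-(1-3\eta)nI},
$$
where the last step uses (7) and (8). As $\kappa\downarrow0$, $L_n$ decreases to the infimum in the statement. Monotone convergence completes the proof. ∎

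We now prove Lemma 2. The elements of $\mathcal B$ with a given sign vector form a convex set. The number of sign vectors is at most $2^s\sum_{k\le s}\binom pk\le e^d$. Hence $\mathcal V$ is a union of at most $e^{2d}$ convex sets $\mathcal C$, each contained in a coordinate subspace of dimension $m$.

Let $\omega_1,\dots,\omega_n$ be independent standard normal variables, independent of $\mathbf X$, and put $Z_i=\omega_iX_i/(\sqrt8\sigma)$. The identity $\mathbb E\,e^{-\omega_i^2b^2/2}=(1+b^2)^{-1/2}$ gives
$$
e^{-D_{n,\sigma}(v)}=\mathbb E\big[e^{-\sum_i(Z_i^\top v)^2}\mid\mathbf X\big],\qquad\mathbb E\,e^{-(Z_1^\top v)^2}=e^{-I(v)}.
$$
Applying Proposition 2 in each coordinate subspace, we obtain
$$
\mathbb E\,e^{-D_n}\le\sum_{\mathcal C}\mathbb E\exp\Big\{-\inf_{v\in\mathcal C}\sum_i(Z_i^\top v)^2\Big\}\le2\exp\left\{2d-(1-3\eta)nI+\frac{2mB}{\eta^2}\right\}.
$$
Take $\eta=\gamma^{1/4}$. Then $d\le\eta^4n$ and $1\le d\le\eta^4nI$, so $\log2+2d\le3\eta nI$. Since $m\le2d$ and $B\le I+1/\eta$,
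$$
\frac{2mB}{\eta^2}\le\frac{4dI}{\eta^2}+\frac{4d}{\eta^3}\le8\eta nI .
$$
Combining these bounds proves the lemma. ∎

## C Proof of Theorem 4

The matrix $W_n=n^{-1}\sum_iX_iX_i^\top/(1+\|X_i\|^2)$ has a positive definite mean. Denote the smallest eigenvalue of this mean by $2c$. Let $\mathcal A_n$ be the event that the smallest eigenvalue of $W_n$ is at least $c$. Hoeffding's inequality for the bounded entries gives $\mathbb P(\mathcal A_n^{\mathrm c})\le2p^2e^{-c'n}$ for some $c'>0$. On $\mathcal A_n$,
$$
\sum_i\frac{(X_i^\top u)^2}{1+(X_i^\top u)^2}\ge cn\min\{\|u\|^2,1\}\qquad\text{for all }u.\tag{9}
$$
For $\|u\|\le1$, this follows from $(X_i^\top u)^2\le\|X_i\|^2$. For larger $u$, it follows from monotonicity along rays.

If $\beta_0=0$, then $\Delta_n=\infty$. Otherwise, let $b$ be the smallest non-zero $|\beta_{0,j}|$. By (9) and $\log(1+x)\ge x/(1+x)$, for large $n$ we have, on $\mathcal A_n$,
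$$
2\Delta_n\ge cn\min\{b^2/(4\tau_n^2),1\}\ge2\lambda_n .
$$
In either case, (4) gives, for large $n$,
$$
\mathbb P(\mathcal E_n,\ \hat{\mathcal S}_n\ne\mathcal S_0)\le\mathbb P(R_n(\beta_0)\ge\lambda_n)+2p^2e^{-c'n}.\tag{10}
$$
Under Assumption 2, Theorem 1 bounds the first term by $(1-\sigma^2/\tau_n^2)^{-p}e^{-\lambda_n}$ for large $n$. Since $\lambda_n=o(n)$, this proves (ii).

For (i), the inequality $\log x\le x-1$ gives
$$
\ell(a,r)\le\frac{ar}{1+a^2}+\frac{a^2r^2}{2(1+a^2)}-\frac{a^2}{2(1+a^2)}.
$$
The sum of the first two terms is at most $|r|+r^2$. It is also at most $ar+a^2(|r|+r^2)$. Put
$$
r_i=\epsilon_i/\tau_n,\qquad g_n=\sum_iX_ir_i,\qquad H_n=\sum_i(1+\|X_i\|^2)(|r_i|+r_i^2).
$$
The hypotheses give $\mathbb EH_n=o(n)$ and $\mathbb E\|g_n\|^2=o(n)$.

Work on $\mathcal A_n\cap\{H_n\le cn/4\}$, whose probability tends to one. If $\|u\|\ge1$, then (9) gives $\sum_i\ell(X_i^\top u,r_i)\le H_n-cn/2<0$. If $\|u\|\le1$, it gives
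$$
\sum_i\ell(X_i^\top u,r_i)\le u^\top g_n-\frac{cn}4\|u\|^2\le\frac{\|g_n\|^2}{cn}.
$$
Hence $R_n(\beta_0)\to0$ in probability, and (10) proves (i). ∎
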